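\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\tr}{\operatorname{tr}}

\title{Asymptotic Levenshtein-type bounds for $T$-avoiding spherical codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We bound the exponential growth rate, as the dimension tends to infinity, of spherical codes whose inner products lie in a fixed compact set $X\subset[-1,s]$, $s<1$. The bound is explicit and depends only on the intervals contained in $X\cap[0,1)$, however narrow the gaps between them are. For $X=[-1,s]$, $s>0$, it is the first Kabatiansky--Levenshtein bound. It follows that such codes can be exponentially large if and only if $X\cap[0,1)$ contains an interval of positive length. If the longest one has length $\delta$, the rate lies between $\delta^2/8$ and $O_s(\delta^2\log(2/\delta))$. As an application, kissing configurations which avoid $(1/3,1/3+\varepsilon)$, for any fixed $\varepsilon>0$, are exponentially smaller than optimal ones. We also obtain the corresponding extension of the first McEliece--Rodemich--Rumsey--Welch bound for binary codes. The proof uses complex powers of a positive definite matrix attached to the code.
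\end{abstract}

\maketitle

\section{Introduction}

A spherical code is a finite set $C\subset\Sph^{n-1}$. We write $I(C)$ for the set of inner products of its distinct points, and call $C$ an $s$-code if $I(C)\subset[-1,s]$. The main upper bounds for $s$-codes come from the linear programming (LP) method~\cite{DGS,Lev98}. In high dimensions it gives the exponents of Kabatiansky and Levenshtein~\cite{KL78}. These were recently improved in~\cite{OAI}, and Salmon~\cite{Sal} determined the exact exponent of the linear program.

A code is $T$-avoiding if $I(C)\cap T=\emptyset$. Boyvalenkov, Cherkashin, and Dragnev~\cite{BCD} proved that several exceptional codes are optimal under such restrictions; see~\cite{GV} for sphere packings. Boyvalenkov, Cherkashin, Dragnev, and Grabner~\cite{BCDG} then extended Levenshtein's bounds to $s$-codes which avoid one interval $(a,b)$, subject to positivity and node-location hypotheses. Their work raises the question of how much a forbidden interval costs in high dimensions, and more generally of how the size of a code depends on the set of allowed inner products.

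The answer is known for some special sets. Finitely many inner products allow only polynomially many points~\cite{DGS}, and this persists if a fixed interval of negative numbers is also allowed~\cite{Bukh,BDKS}. For the allowed set $[-\delta,\delta]$ with small $\delta$, the exponential rate is between constant multiples of $\delta^2$ and $\delta^2\log(1/\delta)$, see~\cite{KL78,Alon}. Theorems of Frankl--R\"odl type~\cite{FR} show that one forbidden distance can make a set exponentially sparse in the ambient space, but they do not restrict codes of small rate.

In this paper we treat an arbitrary allowed set. Fix a nonempty compact set $X\subset[-1,1)$, so that the forbidden set is $T=[-1,1)\setminus X$, and put
\[
 \mathcal A(n;X):=\max\{|C|:C\subset\Sph^{n-1},\ I(C)\subset X\},
 \qquad
 \cR(X):=\limsup_{n\to\infty}\frac1n\log\mathcal A(n;X).
\]
Logarithms are natural. To an interval $[u,v]\subset[0,1)$ we assign the number
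\[
 \Gamma(u,v):=\frac{(v-u)^2}{4(1-u)(1-v)(1+v-2u)},
\]
and we let $\Gamma(X)$ be its maximum over all $[u,v]\subset X\cap[0,1)$, or $0$ if there is no such interval. Let
\[
 K(\gamma):=(1+\nu)\log(1+\nu)-\nu\log\nu,
 \qquad\text{where } \nu\ge0,\ \ \nu(1+\nu)=\gamma.
\]
In this notation the first Kabatiansky--Levenshtein bound reads $\cR([-1,s])\le K(\Gamma(0,s))$ for $0<s<1$. Our main result, Theorem~\ref{thm:main}, is a slightly stronger form of the inequality
\begin{equation}\label{eq:intro}
 \cR(X)\le K(\Gamma(X)).
\end{equation}
Thus a single interval of $X$ controls the rate. Neither the number of intervals nor the widths of the gaps enter, and no positivity hypothesis is required.

Two consequences illustrate~\eqref{eq:intro}. First, $\cR(X)>0$ if and only if $X\cap[0,1)$ has an interior point. For fixed $\max X$, the length of the longest interval determines the order of $\cR(X)$ up to the same logarithmic factor as for $[-\delta,\delta]$. For instance, codes with inner products in a fixed Cantor set in $[-1,1)$, even one of positive measure, have $e^{o(n)}$ points. Second, $(1/2)$-codes which avoid $(1/3,1/3+\varepsilon)$ have rate less than $0.137$ for every fixed $\varepsilon>0$. Without the gap, the LP exponent is $0.2749\ldots$~\cite{Sal}, and codes of rate $0.1438\ldots$ exist~\cite{Sh}. So an arbitrarily narrow gap halves the bound and provably lowers the true rate.

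The two-point linear program used in~\cite{BCD,BCDG} cannot prove~\eqref{eq:intro}, since its value is exponentially large as soon as $X$ contains one positive number (Proposition~\ref{prop:LP}). We attach to $C$ a positive definite matrix $\rho$ of trace one, essentially a Gaussian kernel. For each real $\tau$, the squared moduli of the entries of $\rho^{1/2+i\tau}$ form a probability distribution on pairs of code points. We show that, for almost every width of the kernel, asymptotically no mass crosses a gap of $X$ as $\tau$ varies. On the other hand, the mean inner product must move by a definite amount unless $\rho$ is almost diagonal. In that case the entropy of $\rho$ is close to $\log|C|$, and we can bound it.

For $\tau=0$ this distribution is that of the pretty good measurement, which Alrabiah and Guruswami~\cite{AG} used to recover and improve the bounds of~\cite{MRRW} for binary codes. Conjugation by $\rho^{i\tau}$ is the modular group of operator algebra theory~\cite{Tak}. Differentiating entropy along a Gaussian semigroup follows~\cite{KS}, and the resolvents in Section~\ref{sec:comm} are those used for monotone metrics in~\cite{LR}. The choice of a typical kernel width is modeled on decorrelation arguments in statistical inference~\cite{Mon}. To our knowledge, the use of $\tau\neq0$ to locate inner products is new.

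The results are asymptotic, with $X$ fixed, and for $X=[-1,s]$ they give nothing beyond~\cite{KL78}. The paper is organized as follows. Section~\ref{sec:setting} fixes notation. In Section~\ref{sec:rho} we introduce $\rho$ and an associated measure, and in Section~\ref{sec:comm} we prove an approximate commutation relation. Section~\ref{sec:limit} splits the measure according to the components of $X$. The spherical and binary bounds are proved in Section~\ref{sec:bound}. Section~\ref{sec:opt} discusses optimality, and Section~\ref{sec:ex} contains examples.

\section{Setting and notation}\label{sec:setting}

\subsection{The exponent}

The function $\Gamma(u,v)$ is continuous. It increases when $[u,v]$ is enlarged, because with $d=v-u>0$ and $w=1-v$ we have
\begin{equation}\label{eq:Gamma}
 \frac1{\Gamma(u,v)}=4\left(\frac{(1-u)^3}{d^2}-(1-u)\right)=\frac{4w(w+d)(w+2d)}{d^2}.
\end{equation}

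\begin{definition}
For $0<\gamma\le\Gamma(X)$ put
\[
 m_X(\gamma):=\max\{1-u:[u,v]\subset X\cap[0,1),\ \Gamma(u,v)\ge\gamma\},
 \qquad
 B_X(\gamma):=m_X(\gamma)\,K'\bigl(\gamma\, m_X(\gamma)\bigr).
\]
For $\gamma>\Gamma(X)$ put $m_X(\gamma)=B_X(\gamma)=0$.
\end{definition}

Define $h:[0,\infty)\to[0,\infty)$ by $h\bigl(4\sinh^2(\omega/2)\bigr)=\omega\tanh(\omega/2)$.

\begin{lemma}\label{lem:h}
The function $h$ is increasing and concave, and $K'(\gamma)=h(1/\gamma)$. For each $y>0$, the function $m\mapsto m\,h(y/m)$ is nondecreasing. In particular, $B_X\le K'$.
\end{lemma}

\begin{proof}
At $y=4\sinh^2(\omega/2)$ we have $h'(y)=(1+\omega/\sinh\omega)/(4\cosh^2(\omega/2))$, which is positive and decreasing for $\omega>0$. If $e^\omega=1+1/\nu$, then $4\sinh^2(\omega/2)=1/\gamma$ and $\tanh(\omega/2)=1/(1+2\nu)$. Hence $h(1/\gamma)=\log(1+1/\nu)/(1+2\nu)=K'(\gamma)$. The rest follows from concavity and $h(0)=0$.
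\end{proof}

\subsection{Matrices indexed by a code}

Let $C\subset\Sph^{n-1}$ and $N=|C|$. We work with complex matrices indexed by $C\times C$. They carry the inner product $\langle A,B\rangle=\tr A^*B$ and the corresponding norm $\|\cdot\|$. We write $[A,B]=AB-BA$, and $A\preceq B$ means that $B-A$ is positive semidefinite.

Let $D_j$ be the diagonal matrix of the $j$th coordinates of the points of $C$. Then $\sum_{j=1}^nD_j^2=I$. Put
\[
 \cG M:=\sum_jD_jMD_j,\qquad\text{that is,}\qquad (\cG M)_{xy}=\langle x,y\rangle M_{xy}.
\]
The operator $\cG$ is self-adjoint and preserves the order $\preceq$. For a function $g$, the operator $g(\cG)$ multiplies the entry $(x,y)$ by $g(\langle x,y\rangle)$, so its norm is the maximum of $|g|$ on $I(C)\cup\{1\}$.

If $\sum_kE_k^*E_k=I$, then the block column $(E_k)$ is an isometry. Hence, for all matrices $M_k$,
\begin{equation}\label{eq:CS}
 \Bigl(\sum_kM_kE_k\Bigr)\Bigl(\sum_kM_kE_k\Bigr)^*\preceq\sum_kM_kM_k^*,
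 \qquad
 \Bigl\|\sum_kM_kE_k\Bigr\|^2\le\sum_k\|M_k\|^2.
\end{equation}
We apply this with the families $(D_j)_j$ and $(D_jD_k)_{j,k}$ in the role of $(E_k)$.

\section{The matrices $\rho_\gamma$ and the measure $\eta$}\label{sec:rho}

For $\gamma\ge0$ define $\rho=\rho_\gamma$ by
\[
 \rho_{xy}:=\frac1N\cdot\frac{e^{-\gamma n(1-t)}}{1+\sqrt n\,(1-t)},\qquad t=\langle x,y\rangle .
\]
The denominator is included to obtain the inequality in the next lemma.

\begin{lemma}\label{lem:rho}
The matrix $\rho$ is real, symmetric and positive definite, and $\tr\rho=1$. Moreover,
\[
 \frac{d\rho}{d\gamma}=n(\cG\rho-\rho),\qquad \cG\rho\preceq(1+n^{-1/2})\rho\preceq2\rho .
\]
\end{lemma}

\begin{proof}
The Gaussian kernel $e^{-\lambda(1-t)}=e^{-\lambda|x-y|^2/2}$ is strictly positive definite for $\lambda>0$, and
\[ N\rho_{xy}=\int_0^\infty e^{-w}e^{-(\gamma n+w\sqrt n)(1-t)}\,dw. \]
The matrix $(1+n^{-1/2})\rho-\cG\rho$ has entries $N^{-1}n^{-1/2}e^{-\gamma n(1-t)}$, so it is positive semidefinite. The other assertions are immediate.
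\end{proof}

Put $\psi:=\rho^{1/2}$. Let $(e_\alpha)$ be a real orthonormal eigenbasis of $\rho$, with eigenvalues $p_\alpha$. For a function $\varphi:\R\to\mathbb C$ define the matrix $D_j^\varphi$ by
\[
 \langle e_{\alpha'},D_j^\varphi e_\alpha\rangle
 =\varphi\bigl(\log(p_\alpha/p_{\alpha'})\bigr)\,\langle e_{\alpha'},D_je_\alpha\rangle .
\]
For $\varphi(\omega)=e^{-z\omega}$ this is $\rho^zD_j\rho^{-z}$, and for $\varphi(\omega)=-\omega$ it is $[\log\rho,D_j]$. Let $\eta$ be the measure on $\R$ which, for each pair $(\alpha,\alpha')$, places the mass $p_\alpha\sum_j\langle e_{\alpha'},D_je_\alpha\rangle^2$ at the point $\log(p_\alpha/p_{\alpha'})$. Then
\begin{equation}\label{eq:eta}
 \int\varphi\,d\eta=\sum_j\langle D_j\psi,D_j^\varphi\psi\rangle,
 \qquad
 \int|\varphi|^2d\eta=\sum_j\|D_j^\varphi\psi\|^2 .
\end{equation}
In particular, $\eta$ is a probability measure. Exchanging $\alpha$ and $\alpha'$ shows that $e^{-\omega/2}d\eta(\omega)$ is symmetric about $0$.

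\begin{lemma}[Entropy]\label{lem:entropy}
The function $S(\gamma):=-\tr\rho_\gamma\log\rho_\gamma$ satisfies
\[
 S'(\gamma)=n\int\omega\,d\eta(\omega),\qquad S(0)=O(\sqrt n\log n),
\]
with an absolute implied constant.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rho}, $S'=-n\tr\bigl((\cG\rho-\rho)\log\rho\bigr)$. Evaluating the trace in the basis $(e_\alpha)$ gives the first formula. Next, $\rho_0=\sum_{k\ge0}(1-r)r^k\sigma_k$, where $r=\sqrt n/(1+\sqrt n)$ and $(\sigma_k)_{xy}=\langle x,y\rangle^k/N$. Each $\sigma_k$ is positive semidefinite, with trace one and rank at most $n^k$. The entropy of a mixture is at most the entropy of the weights plus the average entropy of the terms~\cite[Theorem~11.10]{NC}. Here the weights are geometric with mean $\sqrt n$, so $S(0)\le O(\log n)+\sqrt n\log n$.
\end{proof}

The dimension enters through the following inequality of Cram\'er--Rao type. Put
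\[
 V_j:=\rho^{-1/2}[D_j,\rho]\rho^{-1/2},
 \qquad\text{so that } V_j=D_j^\varphi \text{ for }\varphi(\omega)=2\sinh(\omega/2).
\]

\begin{proposition}\label{prop:dim}
For $\gamma>0$ we have $\sum_jV_j^*V_j\preceq(1/\gamma+2n^{-1/2})I$.
\end{proposition}

\begin{proof}
Let $\lambda=\gamma n$, and let $\xi\in\R^n$ be a centered Gaussian vector with covariance $\lambda I$. The matrix $\rho^\xi$ with entries $e^{i\langle\xi,x-y\rangle}(\rho_0)_{xy}$ is positive semidefinite. Differentiating the Gaussian characteristic function gives
\[
 \mathbb E\rho^\xi=\rho,\qquad
 \mathbb E\,\xi_j\rho^\xi=i\lambda[D_j,\rho]=:Z_j,\qquad
 \mathbb E|\xi|^2\rho^\xi=n\lambda\rho+2\lambda^2(\cG\rho-\rho).
\]
The block matrix
\[
 \mathbb E\begin{pmatrix}\rho^\xi&\xi_j\rho^\xi\\ \xi_j\rho^\xi&\xi_j^2\rho^\xi\end{pmatrix}
\]
is positive semidefinite. Taking the Schur complement, we get $Z_j\rho^{-1}Z_j\preceq\mathbb E\,\xi_j^2\rho^\xi$. The left-hand side equals $\lambda^2\psi V_j^*V_j\psi$. Summing over $j$ and using Lemma~\ref{lem:rho}, we obtain $\lambda^2\sum_jV_j^*V_j\preceq(n\lambda+2\lambda^2n^{-1/2})I$.
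\end{proof}

By~\eqref{eq:eta} it follows that $\int4\sinh^2(\omega/2)\,d\eta\le1/\gamma+2$. Together with the symmetry of $e^{-\omega/2}d\eta$, this gives
\begin{equation}\label{eq:moments}
 \int e^{-2\omega}d\eta=\int e^{\omega}d\eta\le\int e^{|\omega|}d\eta\le4+\frac1\gamma .
\end{equation}

\section{An approximate commutation relation}\label{sec:comm}

The matrices $D_j$ commute with each other. We show that for most $\gamma$ they almost commute with the matrices $D_j^\varphi$ as well. Define the seminorm $\cN$ by
\[
 \cN(\varphi)^2:=\sum_{j,k}\bigl\|[D_k,D_j^\varphi]\psi\bigr\|^2 .
\]

\begin{lemma}\label{lem:resolvent}
Let $c>0$ and $\varphi_c(\omega)=1/(1+ce^{-\omega})$. Then $\int_0^\infty\cN(\varphi_c)^2\,d\gamma\le1/n$.
\end{lemma}

\begin{proof}
The operator $\mathcal MQ:=Q\rho+c\rho Q$ is positive definite and depends smoothly on $\gamma$. The matrix $Q_j:=D_j^{\varphi_c}$ solves $\mathcal MQ_j=D_j\rho$, as one checks in the basis $(e_\alpha)$. Hence
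\[
 F(\gamma):=\sum_j\langle D_j\rho,\mathcal M^{-1}(D_j\rho)\rangle=\int\varphi_c\,d\eta\in[0,1].
\]
Differentiation gives $F'=\sum_j\bigl(2\operatorname{Re}\langle Q_j,D_j\rho'\rangle-\langle Q_j,\mathcal M'Q_j\rangle\bigr)$. Left multiplication by $D_j$ commutes with $\cG$, so $D_j\rho'=n(\cG\mathcal MQ_j-\mathcal MQ_j)$. Therefore
\begin{align*}
 -\frac{F'}n
 &=\sum_j\Bigl(\langle Q_j,\mathcal MQ_j\rangle
 +\langle Q_j,Q_j(\cG\rho)+c(\cG\rho)Q_j\rangle
 -2\operatorname{Re}\langle Q_j,\cG\mathcal MQ_j\rangle\Bigr)\\
 &=\sum_{j,k}\Bigl(\bigl\|[D_k,Q_j]\psi\bigr\|^2+c\,\bigl\|\psi[D_k,Q_j]\bigr\|^2\Bigr)\ \ge\ \cN(\varphi_c)^2 .
\end{align*}
The second equality follows by expanding the squares and using $\sum_kD_k^2=I$. Integration over $\gamma$ completes the proof.
\end{proof}

From now on, $n$ runs through an infinite set of dimensions with $\sum1/n<\infty$, and a code $C_n\subset\Sph^{n-1}$ is given for each of them. Limits are taken along this set. We usually suppress the index $n$.

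\begin{definition}
A number $\gamma>0$ is \emph{regular} if $\cN(\varphi)\to0$ for every continuous function $\varphi$ of at most polynomial growth.
\end{definition}

\begin{proposition}\label{prop:regular}
Almost every $\gamma>0$ is regular.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:resolvent}, for almost every $\gamma$ we have $\sum_n\cN(\varphi_c)^2<\infty$ for all rational $c>0$. Fix such a $\gamma$, and let $\mathcal V$ be the linear space of continuous functions with $\cN(\varphi)\to0$. It contains the constants.

Estimating the two terms of each commutator separately, and using~\eqref{eq:eta} and $\cG\rho\preceq2\rho$, we find $\cN(\varphi)\le(1+\sqrt2)\|\varphi\|_{L^2(\eta)}$. By~\eqref{eq:moments}, the space $\mathcal V$ is therefore closed under limits in the norm $\sup_\omega|\varphi(\omega)|e^{-|\omega|/2}$. So it contains $\varphi_c$ for every $c>0$, and also all derivatives with respect to $c$. At $c=1$ these are nonzero multiples of $\varphi_1(1-\varphi_1)^k$, $k\ge0$. Thus $\mathcal V$ contains every polynomial in $\varphi_1$. Since $\varphi_1$ is a homeomorphism from $\R$ to $(0,1)$, the Weierstrass theorem shows that $\mathcal V$ contains every continuous function of compact support. Closedness then gives all continuous functions of polynomial growth.
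\end{proof}

\section{The limit measures and their positivity}\label{sec:limit}

In this section $X\subset[-1,1)$ is a fixed finite union of disjoint closed intervals, $I(C_n)\subset X$, and $\gamma$ is a fixed regular number. Let $J=[u_0,v_0]$ be a connected component of $Y:=X\cup\{1\}$, possibly $J=\{1\}$, and let $\chi$ be its indicator function on $Y$. Then $\chi(\cG)$ is an orthogonal projection. Put
\[
 \Phi:=\chi(\cG)\psi,\qquad U_\tau:=\rho^{i\tau},\qquad D_j(\tau):=U_\tau D_jU_\tau^* .
\]
The matrices $U_\tau$ are unitary, and $\sum_jD_j(\tau)^2=I$.

\subsection{No mass crosses a gap}

\begin{lemma}\label{lem:gap}
For every real $\tau$,
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.5em]
\item $\|\chi(\cG)(U_\tau\psi)-U_\tau\Phi\|\to0$ and $\|U_\tau\Phi-\Phi U_\tau\|\to0$;
\item $\sum_j\|\chi(\cG)(D_j(\tau)\psi)-D_j(\tau)\Phi\|^2\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
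Fix $\varepsilon>0$. The function $\chi$ extends to a smooth function which is locally constant near $Y$. Hence there is a real polynomial $g$, independent of $n$, with $|g-\chi|\le\varepsilon$ and $|g'|\le\varepsilon$ on $Y$.

Let $M=\cG^l(U_\tau\psi)$. Repeated use of~\eqref{eq:CS} gives $MM^*\preceq\cG^l\rho\preceq2^l\rho$. Consequently,
\begin{equation}\label{eq:dominated}
 \sum_{j,k}\bigl\|[D_j^\varphi,D_k]M\bigr\|^2\le2^l\cN(\varphi)^2 .
\end{equation}

(a) Let $\mathcal L$ be left multiplication by $\log\rho$, let $\mathcal D:=[\mathcal L,\cG]$, and take $\varphi(\omega)=-\omega$. For every matrix $M$,
\[
 \mathcal DM=\sum_jD_j^\varphi MD_j,
 \qquad
 [\mathcal D,\cG]M=\sum_{j,k}[D_j^\varphi,D_k]MD_jD_k .
\]
By~\eqref{eq:CS}, \eqref{eq:eta} and~\eqref{eq:moments}, we have $\|\mathcal D(U_\tau\psi)\|^2\le\int\omega^2d\eta\le c_\gamma^2$ for a constant $c_\gamma$. By~\eqref{eq:CS}, \eqref{eq:dominated} and regularity, $\|[\mathcal D,\cG]\cG^l(U_\tau\psi)\|\to0$ for each $l$, uniformly in $\tau$.

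The operator $[\mathcal L,g(\cG)]-g'(\cG)\mathcal D$ is a finite linear combination of the operators $\cG^{l'}[\mathcal D,\cG]\cG^l$, with coefficients depending only on $g$. Therefore
\[
 \Bigl\|\frac d{d\tau}\Bigl(U_\tau^*\,g(\cG)(U_\tau\psi)\Bigr)\Bigr\|
 =\bigl\|[\mathcal L,g(\cG)](U_\tau\psi)\bigr\|\le c_\gamma\varepsilon+o(1),
\]
uniformly in $\tau$. Integrating from $0$ to $\tau$ and replacing $g$ by $\chi$, we obtain
\[
 \limsup\|\chi(\cG)(U_\tau\psi)-U_\tau\Phi\|\le(2+c_\gamma|\tau|)\varepsilon .
\]
Since $\varepsilon$ is arbitrary, the first assertion follows. The matrices $U_\tau$, $\Phi$ and $\chi(\cG)(U_\tau\psi)$ equal their transposes, because $\rho$ is real and symmetric. Transposing the first assertion gives $\|\chi(\cG)(U_\tau\psi)-\Phi U_\tau\|\to0$, and the second one follows.

(b) For every matrix $M$,
\[ D_j(\tau)\,\cG M-\cG(D_j(\tau)M)=\sum_k[D_j(\tau),D_k]MD_k. \]
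Take $M=\cG^l\psi$. By~\eqref{eq:CS} and~\eqref{eq:dominated} with $\varphi(\omega)=e^{-i\tau\omega}$, the sum over $j$ of the squared norms tends to $0$. Telescoping proves (b) with $g$ in place of $\chi$. Since $\sum_jD_j(\tau)^2=I$, replacing $g$ by $\chi$ changes the square root of the sum in (b) by at most $2\varepsilon$.
\end{proof}

\subsection{The measure of a component}

Define a complex measure $\zeta_n$ on the support of $\eta$ by
\[
 \int\varphi\,d\zeta_n:=\sum_j\langle D_j\Phi,D_j^\varphi\psi\rangle .
\]
Its total mass is $\|\Phi\|^2$. By~\eqref{eq:eta}, the measures belonging to the different components $J$ add up to $\eta$. The Cauchy--Schwarz inequality gives $\int|\varphi|\,d|\zeta_n|\le\|\varphi\|_{L^2(\eta)}$. So the integrals $\int(e^{\omega/2}+e^{-\omega})\,d|\zeta_n|$ are bounded, by~\eqref{eq:moments}.

Every subsequence therefore has a further subsequence along which $\zeta_n$ converges weakly to a finite complex measure $\zeta$. Along it, $\int\varphi\,d\zeta_n\to\int\varphi\,d\zeta$ for every continuous $\varphi$ which is $o(e^{\omega/2}+e^{-\omega})$ as $|\omega|\to\infty$. Fix such a limit and put $P:=\zeta(\R)=\lim\|\Phi\|^2$.

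\begin{proposition}\label{prop:zeta}
The limit measure has the following properties.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em]
\item It is nonnegative.
\item For every real $\tau$, the integral $\int e^{-i\tau\omega}e^{-\omega/2}\,d\zeta(\omega)$ is real and lies in $[Pu_0,Pv_0]$.
\item $\int4\sinh^2(\omega/2)\,d\zeta(\omega)\le P/\gamma$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The projection $\chi(\cG)$ fixes $D_j\Phi$. Using Lemma~\ref{lem:gap}(b) and then Lemma~\ref{lem:gap}(a), we obtain
\begin{equation}\label{eq:fourier}
 \int e^{-i\tau\omega}d\zeta
 =\lim\sum_j\langle D_j\Phi,D_j(\tau)\Phi\rangle
 =\lim\sum_j\langle D_j\Phi,U_\tau D_j\Phi U_\tau^*\rangle .
\end{equation}
The maps $M\mapsto U_\tau MU_\tau^*$ form a unitary group, so the last expression is a positive definite function of $\tau$. Bochner's theorem and uniqueness of Fourier transforms give $\zeta\ge0$.

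(ii) For $\varphi(\omega)=e^{-(1/2+i\tau)\omega}$ we have $D_j^\varphi\psi=U_\tau\psi D_jU_\tau^*$. Put $W:=\chi(\cG)(U_\tau\psi)$. By Lemma~\ref{lem:gap}(a),
\[
 \int\varphi\,d\zeta_n=\langle\Phi U_\tau,\cG(U_\tau\psi)\rangle
 =\langle W,\cG W\rangle+o(1)
 =\sum_{x,y\in C}\langle x,y\rangle\,|W_{xy}|^2+o(1).
\]
The entry $W_{xy}$ vanishes unless $\langle x,y\rangle\in J$, and $\|W\|^2\to P$ by the same lemma. This proves (ii).

(iii) Lemma~\ref{lem:gap}(a) and~\eqref{eq:fourier} give, for all real $\tau$ and $\tau'$,
\[
 \sum_j\langle D_j(\tau')\Phi,D_j(\tau)\Phi\rangle\longrightarrow\int e^{-i(\tau-\tau')\omega}d\zeta .
\]
The left-hand side has modulus at most $1$. If $\varphi(\omega)=\int f(\tau)e^{-i\tau\omega}d\tau$ with $f\in L^1(\R)$, then $D_j^\varphi=\int f(\tau)D_j(\tau)\,d\tau$. Dominated convergence now yields
\[ \sum_j\|D_j^\varphi\Phi\|^2\to\int|\varphi|^2d\zeta. \]
We apply this to the Schwartz function $\varphi(\omega)=2\sinh(\omega/2)e^{-\varepsilon\omega^2}$. For this choice, $D_j^\varphi$ is also the average of $U_\tau V_jU_\tau^*$ with respect to a Gaussian probability distribution of $\tau$. Convexity and Proposition~\ref{prop:dim} give $\sum_j\|D_j^\varphi\Phi\|^2\le(1/\gamma+o(1))\|\Phi\|^2$. Hence $\int|\varphi|^2d\zeta\le P/\gamma$, and we let $\varepsilon\downarrow0$.
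\end{proof}

\subsection{The interval determined by a limit measure}

\begin{proposition}\label{prop:interval}
Assume that $P>0$. If $J=\{1\}$, then $\int\omega\,d\zeta=0$. Otherwise there is an interval $[u,v]\subset J\cap[0,1)$ such that
\[
 \frac1{\Gamma(u,v)}\le\frac1\gamma
 \qquad\text{and}\qquad
 \int\omega\,d\zeta\le P\,(1-u)\,h\Bigl(\frac{1/\gamma}{1-u}\Bigr).
\]
\end{proposition}

\begin{proof}
Put $d\beta:=P^{-1}e^{-\omega/2}d\zeta$. By Proposition~\ref{prop:zeta}, this is a finite nonnegative measure whose Fourier transform takes values in $J$. As the transform is real, $\beta$ is symmetric. Let
\[
 u:=\beta(\{0\}),\qquad v:=\beta(\R).
\]
Then $v$ is the value of the transform at $0$, and $u$ is the limit of its averages over $[-R,R]$ as $R\to\infty$. So $u,v\in J$ and $0\le u\le v$. If $J=\{1\}$, then $u=v$, and $\zeta$ is concentrated at $0$.

Suppose that $J\ne\{1\}$. By symmetry, the identity $\zeta(\R)=P$ and Proposition~\ref{prop:zeta}(iii) become
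\begin{equation}\label{eq:two}
 \int_{\omega\ne0}\cosh\frac\omega2\,d\beta=1-u,
 \qquad
 \int_{\omega\ne0}4\sinh^2\frac\omega2\,\cosh\frac\omega2\,d\beta\le\frac1\gamma .
\end{equation}
Since $u<1$, the first relation implies $v>u$. By H\"older's inequality,
\[ \int_{\omega\ne0}\cosh^3\frac\omega2\,d\beta\ge\frac{(1-u)^3}{(v-u)^2}. \]
Substituting $\sinh^2=\cosh^2-1$ in~\eqref{eq:two} and using~\eqref{eq:Gamma}, we obtain $1/\Gamma(u,v)\le1/\gamma$. Finally,
\[
 \frac1P\int\omega\,d\zeta=\int\omega\sinh\frac\omega2\,d\beta
 =\int_{\omega\ne0}h\Bigl(4\sinh^2\frac\omega2\Bigr)\cosh\frac\omega2\,d\beta .
\]
The second inequality follows from~\eqref{eq:two}, Lemma~\ref{lem:h}, and Jensen's inequality.
\end{proof}

\section{The Levenshtein-type bound for maximal $T$-avoiding codes}\label{sec:bound}

\subsection{Spherical codes}

\begin{theorem}\label{thm:main}
For every nonempty compact set $X\subset[-1,1)$,
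\begin{equation}\label{eq:main}
 \cR(X)\le\int_0^{\Gamma(X)}m_X(\gamma)\,K'\bigl(\gamma\,m_X(\gamma)\bigr)\,d\gamma\le K(\Gamma(X)).
\end{equation}
\end{theorem}

\begin{proof}
The second inequality follows from Lemma~\ref{lem:h}. For the first, assume initially that $X$ is a finite union of closed intervals. We may suppose that $\cR(X)>0$. Choose codes $C_n$ with $I(C_n)\subset X$ and $n^{-1}\log|C_n|\to\cR(X)$, along a set of dimensions with $\sum1/n<\infty$.

Let $\gamma$ be regular. Any subsequence can be refined so that the measures $\zeta_n$ converge for all components $J$ of $X\cup\{1\}$. The limit masses $P$ add up to $1$. By Proposition~\ref{prop:interval} and Lemma~\ref{lem:h}, each limit measure satisfies $\int\omega\,d\zeta\le PB_X(\gamma)$; this also holds when $P=0$, since then $\zeta=0$. Summing over $J$ and using Lemma~\ref{lem:entropy}, we get
\[
 \limsup\frac{S'(\gamma)}n\le B_X(\gamma).
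\]
Jensen's inequality and~\eqref{eq:moments} give $S'(\gamma)/n\le\log(4+1/\gamma)$ for all $\gamma>0$, and this function is integrable on bounded intervals. Proposition~\ref{prop:regular}, Fatou's lemma and the estimate $S(0)=o(n)$ now imply, for every $\gamma_1>\Gamma(X)$, that
\begin{equation}\label{eq:Supper}
 \limsup\frac{S(\gamma_1)}n\le\int_0^{\Gamma(X)}B_X(\gamma)\,d\gamma .
\end{equation}

Take a regular $\gamma_1>\Gamma(X)$ and consider $\rho=\rho_{\gamma_1}$. By Proposition~\ref{prop:interval}, every limit mass with $J\ne\{1\}$ is zero. Hence $\sum_x\psi_{xx}^2\to1$. Since $0\le\psi_{xx}\le\rho_{xx}^{1/2}=N^{-1/2}$, we have
\[
 \sum_\alpha\bigl(p_\alpha^{1/2}-N^{-1/2}\bigr)^2=2-2N^{-1/2}\tr\psi\le2-2\sum_x\psi_{xx}^2\longrightarrow0 .
\]
An eigenvalue $p_\alpha>4/N$ contributes at least $p_\alpha/4$ to the left-hand side. So these eigenvalues have sum $o(1)$, and $S(\gamma_1)\ge(1-o(1))\log(N/4)$. Comparison with~\eqref{eq:Supper} proves~\eqref{eq:main}.

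For a general $X$, let $X_\varepsilon$ be its closed $\varepsilon$-neighborhood in $[-1,1]$. For small $\varepsilon$ this is a finite union of closed intervals in $[-1,1)$, and $\cR(X)\le\cR(X_\varepsilon)$. Any limit, as $\varepsilon\downarrow0$, of intervals contained in $X_\varepsilon$ is contained in $X$. By compactness and continuity of $\Gamma(u,v)$, it follows that $\Gamma(X_\varepsilon)\to\Gamma(X)$ and $B_{X_\varepsilon}(\gamma)\to B_X(\gamma)$ for every $\gamma>0$. Dominated convergence completes the proof.
\end{proof}

\subsection{Binary codes}

We regard a binary code of length $n$ as a subset of $\{\pm n^{-1/2}\}^n$, so that Hamming distance $d$ corresponds to the inner product $1-2d/n$. Define $\cR_2(X)$ in the same way as $\cR(X)$, using only such codes. Let $H(p):=-p\log p-(1-p)\log(1-p)$.

\begin{theorem}\label{thm:binary}
For every nonempty compact set $X\subset[-1,1)$,
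\[
 \cR_2(X)\le H\left(\frac12-\frac1{2\sqrt{1+4\Gamma(X)}}\right).
\]
\end{theorem}

For $X=[-1,s]$, $0<s<1$, this is the first bound of McEliece, Rodemich, Rumsey, and Welch~\cite{MRRW}.

\begin{proof}
We first sharpen Proposition~\ref{prop:dim}. The kernel $e^{-\gamma n(1-t)}$ is a product of $n$ factors. The $j$th factor equals $1$ if $x_j=y_j$, and $e^{-2\gamma}$ otherwise. Choose $\theta>0$ with $1+4\theta^2=e^{4\gamma}$. Each of the matrices $\rho\pm i\theta\sqrt n\,[D_j,\rho]$ is obtained from $\rho$ by replacing the $j$th factor with a Hermitian $2\times2$ kernel whose diagonal entries are $1$ and whose other entries are $e^{-2\gamma}(1\pm2i\theta)$. These have modulus $1$, so the new kernel is positive semidefinite. By the Schur product theorem, both matrices are positive semidefinite. Thus $-I\preceq i\theta\sqrt n\,V_j\preceq I$, and
\[
 \sum_jV_j^*V_j\preceq y(\gamma)I,\qquad y(\gamma):=\frac1{\theta^2}=\frac4{e^{4\gamma}-1}.
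\]

Consequently, Propositions~\ref{prop:zeta}(iii) and~\ref{prop:interval} hold with $y(\gamma)$ in place of $1/\gamma$. Define $\gamma_*$ by $e^{4\gamma_*}=1+4\Gamma(X)$. For regular $\gamma>\gamma_*$ only the component $\{1\}$ has positive limit mass, and the proof of Theorem~\ref{thm:main} gives $\cR_2(X)\le\int_0^{\gamma_*}h(y(\gamma))\,d\gamma$. Substitute $e^{-2\gamma}=1-2p$. Then $y(\gamma)=4\sinh^2(\omega/2)$ with $e^\omega=(1-p)/p$, and $h(y(\gamma))\,d\gamma=H'(p)\,dp$. The theorem follows.
\end{proof}

\section{Optimality of the bound and comparison with linear programming}\label{sec:opt}

\subsection{Allowed sets of positive rate}

\begin{corollary}\label{cor:dichotomy}
Let $X\subset[-1,s]$ be nonempty and compact, where $0\le s<1$. If $X\cap[0,1)$ has no interior point, then $\mathcal A(n;X)=e^{o(n)}$. Otherwise, let $\delta>0$ be the length of its longest interval. Then
\[
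 \frac{\delta^2}8\le\cR(X)\le\frac{\delta^2}{4(1-s)^3}\left(1+\log\Bigl(1+\frac{4(1-s)^3}{\delta^2}\Bigr)\right).
\]
\end{corollary}

\begin{proof}
In the first case $\Gamma(X)=0$. In the second, $\Gamma(X)\le\delta^2/(4(1-s)^3)$. Since $\nu\le\gamma$, we have $K(\gamma)\le\gamma(1+\log(1+1/\gamma))$, and Theorem~\ref{thm:main} gives the upper bounds.

The lower bound is the standard greedy construction. A cap $\{z:\langle z,z_0\rangle>\delta/2\}$ on $\Sph^{n-2}$ has normalized measure at most $e^{-(n-1)\delta^2/8}$. So there are at least $\frac12e^{(n-1)\delta^2/8}$ points $z\in\Sph^{n-2}$ with pairwise inner products in $[-\delta/2,\delta/2]$. If $q$ is the midpoint of the longest interval, the points $(\sqrt q,\sqrt{1-q}\,z)$ have their inner products in that interval.
\end{proof}

Theorem~\ref{thm:main} can also be stated without a forbidden set.

\begin{corollary}\label{cor:dense}
Fix $0<s<1$ and $\gamma>0$. Let $C_n\subset\Sph^{n-1}$ be $s$-codes with $\liminf n^{-1}\log|C_n|>K(\gamma)$. Then there are intervals $[u_n,v_n]\subset[0,s]$ with $\Gamma(u_n,v_n)\ge\gamma$ such that
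\[ \max_{t\in[u_n,v_n]}\operatorname{dist}(t,I(C_n))\to0. \]
\end{corollary}

\begin{proof}
Otherwise there are $\varepsilon_0>0$ and a subsequence along which this maximum exceeds $\varepsilon_0$ for every such interval. Refine the subsequence so that $I(C_n)$ converges in the Hausdorff metric to a compact set $X$. For every small $\varepsilon>0$ we eventually have $I(C_n)\subset X_\varepsilon$, so $\Gamma(X_\varepsilon)>\gamma$ by Theorem~\ref{thm:main}. Hence $\Gamma(X)\ge\gamma$, and an interval in $X$ attaining $\Gamma(X)$ gives a contradiction.
\end{proof}

\subsection{The value of the linear program}

Let $P_k^{(n)}$ be the Gegenbauer polynomials, normalized by $P_k^{(n)}(1)=1$. The LP bound of~\cite{DGS} is $\mathcal A(n;X)\le f(1)/f_0$. Here $f=\sum_kf_kP_k^{(n)}$ is any polynomial with $f_0>0$, all $f_k\ge0$, and $f\le0$ on $X$. The following elementary observation shows that this bound cannot give Corollary~\ref{cor:dichotomy}.

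\begin{proposition}\label{prop:LP}
Suppose that $X$ contains a number $t\in(0,1)$. Then there is $c=c(t)>0$ such that, for all large $n$, every such polynomial has $f(1)/f_0\ge e^{cn}$.
\end{proposition}

\begin{proof}
Write $P_k=P_k^{(n)}(t)$. The recurrence $(k+n-2)P_{k+1}=(2k+n-2)tP_k-kP_{k-1}$ shows by induction that $P_{k+1}\ge(t/2)P_k>0$ for $k\le t^2(n-2)/4$. For larger $k$ we use Laplace's formula $P_k=\mathbb E(t+i\sqrt{1-t^2}\,z_1)^k$, where $z$ is uniform on $\Sph^{n-2}$. Separating the event $|z_1|>1/2$ gives
\[
 |P_k|\le2e^{-(n-1)/8}+\Bigl(\frac{1+3t^2}4\Bigr)^{k/2}\le e^{-cn}.
\]
Thus $P_k\ge-e^{-cn}$ for all $k$, and $0\ge f(t)\ge f_0-e^{-cn}f(1)$.
\end{proof}

\section{Three examples}\label{sec:ex}

\subsection{One forbidden interval}

Take $0\le a<b<s<1$ and $X=[-1,a]\cup[b,s]$. Then $\mathcal A(n;X)$ is the quantity $\mathcal A(n,s;a,b)$ of~\cite{BCDG}. Put $\gamma_a=\Gamma(0,a)$ and $\gamma_b=\Gamma(b,s)$. We have $m_X(\gamma)=1$ for $0<\gamma\le\gamma_a$, and $m_X(\gamma)=1-b$ for $\gamma_a<\gamma\le\gamma_b$. Theorem~\ref{thm:main} gives
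\begin{equation}\label{eq:onegap}
 \limsup_{n\to\infty}\frac1n\log\mathcal A(n,s;a,b)
 \le K(\gamma_a)+\max\bigl\{0,\ K((1-b)\gamma_b)-K((1-b)\gamma_a)\bigr\}.
\end{equation}
For fixed $0<a<s$, the right-hand side stays bounded away from $K(\Gamma(0,s))$ as $b\downarrow a$. If $\gamma_b\le\gamma_a$, it equals the first Kabatiansky--Levenshtein exponent for $a$-codes, as if all inner products above $a$ were forbidden.

\subsection{Kissing configurations}

Take $s=1/2$, $a=1/3$, and any $b\in(1/3,1/2)$. Then
\[
 \gamma_a=\frac1{32},\qquad\gamma_b<\Gamma\Bigl(\frac13,\frac12\Bigr)=\frac1{40},
\]
so the bound~\eqref{eq:onegap} is $K(1/32)=0.1368\ldots$\,. Unrestricted $(1/2)$-codes reach the rate $\frac12\log\frac43=0.1438\ldots$~\cite{Sh}. Hence $\mathcal A(n,1/2;1/3,b)$ is exponentially smaller than the kissing number.

The gap can be moved. For $0.30\le a\le0.34$ and $a<b<1/2$,
\[
 \Gamma(X)\le\max\{\Gamma(0,0.34),\Gamma(0.30,0.5)\}<0.0327,
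 \qquad K(0.0327)<0.1417 .
\]
It follows that the inner products of optimal kissing configurations become dense in $[0.30,0.34]$ as $n\to\infty$. Indeed, otherwise compactness would give a subsequence of them avoiding one fixed interval $(a,b)$ of this kind.

\subsection{Binary codes of distance $n/4$}

Fix $0<\varepsilon<1/12$. Consider binary codes with minimum distance at least $n/4$ and no distance in $((1/3-\varepsilon)n,\,n/3)$. Here $X=[-1,1/3]\cup[1/3+2\varepsilon,1/2]$, and again $\Gamma(X)=1/32$. Theorem~\ref{thm:binary} bounds their rate, in bits, by
\[
 \frac1{\log2}\,H\Bigl(\frac12-\frac{\sqrt2}3\Bigr)<0.1874 .
\]
The Gilbert--Varshamov rate for distance $n/4$ is $0.1887\ldots$ bits. Thus the largest binary codes with minimum distance at least $n/4$ contain pairs of words at distance $(1/3+o(1))n$.

\end{document}
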